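# Panel Instrumental Variables with Feedback to the Controls: Identification Bounds and a Gaussian Maximin Anderson–Rubin Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The panel instrumental variables method of Baiardi, Clarke, Naghi and Polselli (2026) assumes that the controls do not respond to past outcomes or treatments. This paper measures what is lost when they may respond, in the model with one instrument and serially uncorrelated errors. The treatment effect lies in a set defined by matrix Riccati inequalities. At suitable normal laws this is exactly the identified set, even for linear nuisance functions. At any law with conditionally continuous controls and finite, nonsingular forecast variances, a confidence set that is valid for unrestricted nuisance functions and feedback must cover each point of the set at its nominal level.

We then take homoskedastic normal errors and nuisance functions that are linear in $o(\sqrt N/\log NT)$ controls, with polynomial bounds on coefficients and moments. With $N$ units and any number $T\ge2$ of waves, fixed or growing, the asymptotic maximin power against an instrument–error correlation of at least $\tanh z$ is that of a one-sided normal test with squared noncentrality $N\sum_{t=2}^T(z-\log\frac t{t-1})_+^2$. A reweighted Anderson–Rubin test attains it.

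**Keywords:** Anderson–Rubin test, feedback, maximin power, panel data, partial identification.
**JEL codes:** C12, C14, C23, C26.

## 1 Introduction

Empirical studies with panel data often combine fixed effects, an instrument, and a long list of time-varying controls that make the instrument credible. Baiardi et al. (2026, henceforth BCNP) bring the three together in a double machine learning (DML) estimator based on first differences. They equip it with first-stage $F$ and Anderson–Rubin (AR) diagnostics. Their Assumption 1 forbids the controls to respond to past outcomes and treatments, or to the previous value of the instrument. Yet two of their migration applications control for regional income and unemployment, which earlier immigration may well affect.

This paper asks how far any method can go once that assumption is dropped. We keep the constant effect, the additive fixed effects and a single valid instrument, and we take the errors to be serially uncorrelated. The difficulty is that the forecast of a unit's fixed effect moves with its past shocks. A control that moves with the same shocks can stand in for part of this forecast. The data then do not reveal how much of a forecast error is a transitory shock, and the exclusion restriction concerns only the shock.

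First, we characterize the resulting ambiguity. The effect lies in a set defined by Riccati inequalities for the forecast variances, and this set is sharp at suitable normal laws (Proposition 2). If the nuisance functions are unrestricted, its points cannot be rejected at any nondegenerate, square-integrable law with conditionally continuous controls (Proposition 3). This includes laws without feedback. Under homoskedasticity, the residual correlation between instrument and structural error can be confined to $\pm1/(2T-1)$, and no smaller constant works. For first differences the sharp constant is $1/3$, however long the panel (Proposition 1).

Second, we solve the testing problem for homoskedastic normal errors and a growing linear dictionary of controls (Proposition 4). Under strict exogeneity, each wave after the first adds $Nz^2$ to the squared noncentrality of the within AR test against a local correlation $\tanh z$. Under arbitrary feedback, the most that any test can guarantee from wave $t$ is
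$$
N\Big(z-\log\frac t{t-1}\Big)_+^2 ,
$$
and an explicit test collects the sum of these amounts. The same formula covers two-wave panels and panels with $T$ much larger than $N$.

The results bear directly on weak-instrument diagnostics. With two waves, an irrelevant instrument can be observationally equivalent to one whose first-stage correlation is any number in $(0,3/5)$. With three waves the limit is $5/13$ (Proposition 5). These examples use normal errors and only two controls, which enter linearly. Better machine learning therefore cannot resolve them.

Three strands of the literature are relevant. The first studies feedback in panels, from Nickell (1981) to the survey of Bonhomme (2026). Identification is known to fail with random coefficients (Chamberlain, 2022) and in nonlinear models, for which Bonhomme et al. (2023) and Botosaru et al. (2026) compute identified sets. Here it fails with a constant coefficient and a valid external instrument.

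The second strand constructs estimators for dynamic panels (Arellano and Bond, 1991; Ahn and Schmidt, 1995), including machine learning versions (Chernozhukov et al., 2024; Wu et al., 2026) and bias corrections (Dhaene and Jochmans, 2015). Such methods need rank or weak-dependence conditions, which we do not impose on the controls. Mikusheva et al. (2026) give identification-robust inference with a predetermined regressor but strictly exogenous controls. Closest to our identification results are Bun and Kleibergen (2022). They show that, in the panel autoregression with more than three waves, combining moment conditions restores identification near a unit root. Our examples show that no combination of moments can do so in general for the present model.

The third strand supplies our tools:

- Riccati inequalities parametrize state-space realizations in stochastic realization theory (Lindquist and Picci, 2015).
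- Proposition 3 is in the tradition of Canay et al. (2013) and Shah and Peters (2020), and uses resampling as in Barber (2020).
- Our test uses backward means (So and Shin, 1999; Everaert, 2013).
- Matching a bias-aware test to a least favourable pair follows Donoho (1994) and Armstrong and Kolesár (2018).

To our knowledge, the identified set and the power formula are new.

Section 2 sets out the model. Section 3 treats identification and Section 4 inference. Section 5 evaluates the implied thresholds and Section 6 concludes. The propositions are proved in the Appendix.

## 2 Econometric Framework for Panel IV with Feedback

### 2.1 Notation

We observe $N$ independent and identically distributed units over $T\ge2$ waves, and we omit the unit index where possible. The instrument $Z_t$, treatment $D_t$ and outcome $Y_t$ are scalars, collected in $O_t=(Z_t,D_t,Y_t)'$. The controls $X_t$ are realized before $O_t$, so the history preceding $O_t$ is
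$$
H_t=(X_1,\dots,X_t,O_1,\dots,O_{t-1}).
$$
We write $\preceq$ for the positive semidefinite order, $x_+=\max(x,0)$, and $q_\alpha=\Phi^{-1}(1-\alpha)$. Matrix norms are operator norms unless marked $F$ for Frobenius. For a positive definite $3\times3$ matrix $S$, let
$$
\rho(S,\theta)=\frac{u'Sv_\theta}{(u'Su\cdot v_\theta'Sv_\theta)^{1/2}},\qquad u=(1,0,0)',\quad v_\theta=(0,-\theta,1)'.
$$
This is the correlation between $Z$ and $Y-\theta D$ when $O$ has variance $S$. AR tests ask whether it is zero.

### 2.2 Model and Assumptions

The model of BCNP with one instrument is
$$
\begin{aligned}
Z_{it}&=m(X_{it})+\gamma_i+V_{it},\\
D_{it}&=\pi V_{it}+r(X_{it})+\zeta_i+R_{it},\\
Y_{it}&=\theta\{D_{it}-r(X_{it})\}+l(X_{it})+\alpha_i+U_{it}.
\end{aligned}
$$
Its reduced form is
$$
O_t=f(X_t)+a+e_t, \tag{2.1}
$$
where $f=(m,r,l)'$, the vector $a$ holds the fixed effects, and
$$
V_t=e_{t1},\qquad R_t=e_{t2}-\pi e_{t1},\qquad U_t=e_{t3}-\theta e_{t2}.
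$$
A *structure* consists of $(\theta,\pi,f)$ and a joint law of the variables in (2.1), with $f(X_t)$, $a$ and $e_t$ square integrable.

**Assumption 1 (Sequential exogeneity).** For every $t$,
$$
\mathbb E[e_t\mid H_t]=0,\qquad \mathbb E[e_ta'\mid H_t]=0,\qquad \mathbb E[V_tR_t\mid H_t]=\mathbb E[V_tU_t\mid H_t]=0,
$$
and $\Sigma_t=\mathbb E[e_te_t'\mid H_t]$ is positive definite.

The two conditions on $V_t$ are equivalent to
$$
\Sigma_{t,12}=\pi\Sigma_{t,11},\qquad \Sigma_{t,13}=\theta\Sigma_{t,12}. \tag{2.2}
$$
The next two assumptions are imposed only where stated.

**Assumption 2 (Homoskedasticity).** $\Sigma_t=\Sigma$ for a nonrandom $\Sigma$ and all $t$.

**Assumption 3 (Normality).** $e_t\sim N(0,\Sigma)$, independently of $(H_t,a)$.

**Remark 1.** Under Assumptions 1–3, the conditional mean and additivity conditions of BCNP hold, with $a$ as the omitted time-invariant variable. The law of the controls given the past is left free.

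**Remark 2.** For $j<t$ we have $e_j=O_j-f(X_j)-a$, so Assumption 1 gives $\mathbb E[e_te_j']=0$. BCNP allow serial correlation, whereas here dynamics must enter through lags included in $X_t$. Our impossibility results remain true in any larger model. Our positive results use this restriction.

### 2.3 First-differencing under Feedback

Fix $1\le p<t\le T$. Let $\Omega_p$ be the variance of the residual from the nonparametric regression of $O_t-p^{-1}\sum_{j=1}^pO_{t-j}$ on $(X_{t-p},\dots,X_t)$. With exact learners and identity weighting, the moment condition of BCNP for wave $t$ is $\rho(\Omega_1,\theta)=0$.

**Proposition 1 (Bound for Differenced Residuals).** *Under Assumptions 1 and 2,*
$$
|\rho(\Omega_p,\theta)|\le\frac1{2p+1}.
$$
*For every $T$, some structure satisfying Assumptions 1–3 has $\rho(\Omega_1,\theta)=1/3$ in every wave $t\ge2$.*

The best bound of this kind is $1/(2T-1)$, obtained by comparing the last wave with the mean of all earlier ones. We next show that no other use of the data improves on it in general.

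## 3 Identification

### 3.1 The Identified Set

Let $P$ be the law of one unit's data, with $\mathbb E\|O_t\|^2<\infty$. Write $\mu_t=\mathbb E[O_t\mid H_t]$ and $S_t=\operatorname{Var}(O_t\mid H_t)$, and suppose that $S_t\succ0$.

**Definition 1 (Riccati Sets).** $\Theta(P)$ is the set of $\theta$ for which there are a number $\pi$ and symmetric $H_t$-measurable matrices $\Sigma_t$ that satisfy (2.2) and
$$
\begin{gathered}
0\prec\Sigma_t\preceq S_t\quad(t\le T),\\
\mathbb E[S_{t+1}-\Sigma_{t+1}\mid H_t]\preceq\Sigma_t-\Sigma_tS_t^{-1}\Sigma_t\quad(t<T).
\end{gathered}\tag{3.1}
$$
The subset $\Theta_0(P)$ is obtained by requiring all $\Sigma_t$ to equal one nonrandom matrix.

**Proposition 2 (Identified Set).**

*(a) If a structure satisfying Assumption 1 generates $P$, then $\theta\in\Theta(P)$. If Assumption 2 also holds, then $\theta\in\Theta_0(P)$.*

*(b) For any nonrandom $S_1,\dots,S_T\succ0$, there is a normal law $P$ with these conditional variances at which (a) is sharp. Each $\theta\in\Theta(P)$ is the effect in a structure that generates $P$, satisfies Assumption 1 and has linear $f$. If $\theta\in\Theta_0(P)$, the structure can be chosen to satisfy Assumptions 2 and 3 as well.*

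*(c) If $S_t=\frac{t+\lambda}{t-1+\lambda}\Sigma_*$ for all $t$, with $\lambda>0$ and $\Sigma_*\succ0$ nonrandom, then*
$$
\Theta_0(P)=\Big\{\theta:\ |\rho(\Sigma_*,\theta)|\le\frac1{2T-1+2\lambda}\Big\}. \tag{3.2}
$$

**Remark 3 (A benchmark).** Part (c) covers a standard design without feedback. Let the errors be independent $N(0,\Sigma_*)$, and let $a$ be a function of $X_1$ plus a $N(0,\Sigma_*/\lambda)$ vector. Take this vector, the errors and the control process to be mutually independent. Then $\operatorname{Var}(a\mid H_t)=\Sigma_*/(t-1+\lambda)$, as required. Here $\Omega_{T-1}$ is proportional to $\Sigma_*$, so (3.2) approaches the bound of Proposition 1 as $\lambda\downarrow0$.

### 3.2 Continuous Controls

The controls in Proposition 2(b) are special. The next result shows that the bound applies to general continuous controls, even if the analyst can forecast perfectly. Fix versions of the functions $\mu_t(\cdot)$ and $S_t(\cdot)$ under $P$. Let $\mathcal Q(P)$ contain the structures that satisfy Assumption 1 and have these same conditional mean and variance functions.

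**Proposition 3 (Lower Bound for Confidence Sets).** *Let $P$ be as in Section 3.1. Suppose that the law of $X_1$, and the conditional law of each $X_{t+1}$ given $(H_t,O_t)$, have no atoms. Fix $N$. If a confidence set $CS$ has coverage at least $1-\alpha$ throughout $\mathcal Q(P)$, then*
$$
P^N(\theta\in CS)\ge1-\alpha\qquad\text{for every }\theta\in\Theta(P).
$$
*If coverage is required only for members of $\mathcal Q(P)$ that satisfy Assumption 2, the conclusion holds for every $\theta\in\Theta_0(P)$.*

**Remark 4.** The proposition allows binary instruments and treatments, and it applies to the benchmark of Remark 3 with continuous controls. The structures in its proof have irregular $f$ and non-normal errors. When the $S_t$ are nonrandom, $\Theta(P)$ depends on them alone (Appendix A.3). It is then itself a valid confidence set on $\mathcal Q(P)$, so the lower bound is attained.

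**Remark 5.** Restrictions on the controls can restore identification. Suppose two structures satisfy Assumption 1 and generate $P$. Then $(f-f^*)(X_t)=\mathbb E[a^*-a\mid H_t]$ is a martingale. If $X_t$ has the same law in every wave, this martingale has a constant second moment and so is constant in $t$. The structures then share $e_t-e_{t-1}$, whose variance identifies $\theta$ when $\pi\ne0$. Proposition 3 shows that such a restriction helps only if it is assumed in advance.

## 4 Inference under Feedback

### 4.1 A Reweighted AR Test

To test $\theta=\theta_0$, put $W_t=Y_t-\theta_0D_t$. To test $\pi=0$, put $W_t=D_t$. Let $\rho$ be the correlation between the errors of $Z_t$ and $W_t$ in (2.1). In either case we test $\rho=0$ against $\rho\ge\tanh z$, for a given $z>0$.

In this section $X_t\in\mathbb R^J$ may be a dictionary of transformed controls. Fix $\kappa\ge1$. Let $\mathcal M_N$ contain the structures that satisfy Assumptions 1–3 with $f(x)=Bx$ and
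$$
\|\Sigma^{-1/2}B\|^2\le(NT)^\kappa,\qquad \max_t\mathbb E\|X_t\|^2\le(NT)^\kappa .
$$
The matrices $B$ and $\Sigma$ are unknown. The fixed effects and the feedback process are otherwise arbitrary, and neither needs to be normal. For $t=2,\dots,T$, define
$$
\ell_t=\log\frac t{t-1},\qquad g_t=(z-\ell_t)_+,\qquad d_N^2=N\sum_{t=2}^Tg_t^2 .
$$

**Definition 2 (Feedback-robust AR Test).** Suppose that $z>\ell_T$, and set
$$
\omega_t=\frac{g_t}{\sum_jg_j},\qquad s^2=\frac1N\sum_t\omega_t^2,\qquad b=\sum_t\omega_t\frac t{t-1},\qquad \eta=(NT)^{-\kappa-1}.
$$
For each unit and each $t\ge2$, subtract from $(Z_{it},W_{it})$ and $X_{it}'$ their means over waves $1,\dots,t-1$, and multiply by $(\omega_t/N)^{1/2}$. Stack the resulting rows in $\mathbf O$ and $\mathbf X$. Let $\widehat\rho$ be the correlation coefficient of the $2\times2$ matrix
$$
\widehat S=\mathbf O'\{I-\mathbf X(\mathbf X'\mathbf X+\eta I)^{-1}\mathbf X'\}\mathbf O .
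$$
The test rejects when $\operatorname{artanh}\widehat\rho>\frac12\log b+q_\alpha s$.

### 4.2 Maximin Power

**Proposition 4 (Exact Maximin Power).** *Fix $\alpha\in(0,1/2]$ and let $N\to\infty$. Let $T\ge2$, $J\ge2$ and $z$ depend on $N$ in any way such that $J\log(NT)=o(\sqrt N)$ and $d_N\to d\in(0,\infty)$.*

*(a) If a sequence of tests $\psi_N$ satisfies $\limsup_N\sup_{\mathcal M_N:\,\rho=0}\mathbb E\psi_N\le\alpha$, then*
$$
\limsup_N\ \inf_{\mathcal M_N:\,\rho\ge\tanh z}\mathbb E\psi_N\le\Phi(d-q_\alpha).
$$

*(b) The test of Definition 2 satisfies this size condition, and its infimum power converges to $\Phi(d-q_\alpha)$.*

**Remark 6.** The formula has three notable regimes.

- If $T$ is fixed and $z=\ell_T+h/\sqrt N$ with $h>0$, then $d=h$. The optimal test eventually puts all its weight on the last wave.
- If $N/T\to c\in(0,\infty)$ and $Tz\to\tau>1$, a Riemann sum gives
$$
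d^2=c\int_0^1(\tau-1/x)_+^2\,dx=c\,(\tau^2-1-2\tau\log\tau),
$$
compared with $c\tau^2$ for the within AR test under strict exogeneity. The first $T/\tau$ waves serve only to form the backward means.
- If $T/N\to\infty$, then $d^2=\lim NTz^2$, and feedback costs nothing asymptotically.

Below the threshold $\ell_T$, the two hypotheses overlap.

**Proposition 5 (Observational Equivalence).** *Let $T\ge2$ and*
$$
0<\rho_1<\rho_T^*:=\tanh\ell_T=\frac{2T-1}{2T^2-2T+1}.
$$
*There are two structures that satisfy Assumptions 1–3, have two controls and linear $f$, and generate the same law, with $\rho=0$ in one and $\rho=\rho_1$ in the other. When $W_t=Y_t-\theta_0D_t$, they can share any first-stage coefficient $\pi\ne0$, and their effects are $\theta_0$ and $\theta_0+\rho_1/\pi$.*

## 5 Implications for Weak-identification Diagnostics

Let $\rho_D$ be the correlation between the errors of $Z_t$ and $D_t$. The concentration parameter of the within first stage is $\mathcal C=N(T-1)\rho_D^2/(1-\rho_D^2)$. This is the quantity that a conventional $F$-statistic measures. Two thresholds for it follow.

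The first concerns bounded confidence sets at the benchmark. As $|\theta|\to\infty$, $|\rho(\Sigma_*,\theta)|\to|\rho_D|$. Hence (3.2) is bounded if $|\rho_D|>1/(2T-1+2\lambda)$, and unbounded under the reverse strict inequality. In the latter case, with continuous controls, Proposition 3 and Fatou's lemma force a valid confidence set to be unbounded with probability at least $1-\alpha$. As $\lambda\downarrow0$, the boundary becomes $\mathcal C=N/(4T)$.

The second concerns relevance. By Propositions 4 and 5, $\rho_T^*$ is the boundary for detecting a first stage uniformly over feedback processes in $\mathcal M_N$.

| $T$ | Boundedness: $\rho_D$ | Boundedness: $\mathcal C/N$ | Detection: $\rho_D$ | Detection: $\mathcal C/N$ |
|---|---|---|---|---|
| 2 | 1/3 | 1/8 | 3/5 | 9/16 |
| 3 | 1/5 | 1/12 | 5/13 | 25/72 |
| 5 | 1/9 | 1/20 | 9/41 | 81/400 |
| 10 | 1/19 | 1/40 | 19/181 | 361/3600 |

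For 180 units and three waves, the dimensions of the first application in BCNP, the thresholds for $\mathcal C$ are 15 and 62.5. For 5,000 units and ten waves, their largest simulation, they are 125 and about 501. Both grow linearly in $N$. A fixed critical value for $F$, such as 16.3 or 104.7, therefore cannot protect against feedback.

## 6 Conclusion

A valid instrument does not by itself identify the treatment effect in a fixed-effects panel whose controls respond to the past. With serially uncorrelated, homoskedastic errors, the exclusion restriction survives as a bound of $1/(2T-1)$ on a residual correlation. First differences attain this constant only when $T=2$. With normal errors and a linear dictionary, a reweighted AR test has the best possible worst-case power at every panel length. The corresponding power bound for heteroskedastic or non-normal errors remains open.

## Appendix A: Proofs

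### A.1 Preliminaries

The first lemma is Wielandt's classical inequality together with its converse.

**Lemma 1.** *Let $S\succ0$ and $b\ge1$. A matrix $\Sigma$ with $S/b\preceq\Sigma\preceq S$ and $u'\Sigma v_\theta=0$ exists if and only if $|\rho(S,\theta)|\le(b-1)/(b+1)$.*

*Proof.* After a change of basis and rescaling, $S=I$ and the two vectors are unit vectors $u,v$ with $\rho=u'v\in[0,1)$. The vectors $u\pm v$ are orthogonal, with squared lengths $2(1\pm\rho)$. We have $u'\Sigma v=0$ exactly when they have equal $\Sigma$-length, which requires $(1+\rho)/b\le1-\rho$. Conversely, under this inequality, give $\Sigma$ the eigenvalue $(1-\rho)/(1+\rho)$ along $u+v$ and the eigenvalue one on its orthogonal complement. ∎

The second lemma builds a fixed effect from forecast errors. It holds in any dimension. We repeatedly use the identity
$$
C-CS^{-1}C=\Sigma-\Sigma S^{-1}\Sigma\qquad\text{when }S=\Sigma+C. \tag{A.1}
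$$

**Lemma 2.** *Let $(\mathcal G_t)_{t\le T+1}$ be a filtration, and let $\nu_t,w_t$ be square integrable and $\mathcal G_{t+1}$-measurable. Given $\mathcal G_t$, suppose that they have mean zero, are uncorrelated, and have variances $S_t$ and $I$. Let the $\mathcal G_t$-measurable matrices $\Sigma_t$ satisfy (3.1) for this filtration. Put $C_t=S_t-\Sigma_t$, $C_{T+1}=0$, and*
$$
G_t=\big(C_t-C_tS_t^{-1}C_t-\mathbb E[C_{t+1}\mid\mathcal G_t]\big)^{1/2},\qquad \Delta_t=C_tS_t^{-1}\nu_t+G_tw_t,
$$
$$
\hat a_t=\sum_{j<t}\Delta_j,\qquad a=\hat a_{T+1},\qquad e_t=\nu_t-(a-\hat a_t).
$$
*Then $\mathbb E[e_t\mid\mathcal G_t]=0$, $\mathbb E[e_ta'\mid\mathcal G_t]=0$ and $\mathbb E[e_te_t'\mid\mathcal G_t]=\Sigma_t$.*

*Suppose in addition that the matrices are nonrandom, that all $\nu_t,w_t$ are independent and normal, and that $\mathcal G_t=\sigma(\nu_j,w_j:j<t)$. Then $e_t\sim N(0,\Sigma_t)$, independently of $(\mathcal G_t,a)$.*

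*Proof.* The square root exists by (3.1) and (A.1) when $t<T$, and by $0\preceq C_T\preceq S_T$ when $t=T$. The $\Delta_t$ are martingale differences with conditional variances $C_t-\mathbb E[C_{t+1}\mid\mathcal G_t]$. These telescope, so $\operatorname{Var}(a-\hat a_t\mid\mathcal G_t)=C_t$. Also,
$$
\operatorname{Cov}(\nu_t,a-\hat a_t\mid\mathcal G_t)=\operatorname{Cov}(\nu_t,\Delta_t\mid\mathcal G_t)=C_t.
$$
Hence $e_t$ is conditionally centred and uncorrelated with $a$, and it has conditional variance $S_t-C_t$. Under the additional conditions all variables are jointly normal, so zero correlation gives independence. ∎

The third lemma is the standard self-normalized bound, whose argument goes back to Lai and Wei (1982).

**Lemma 3.** *Let $x_j\in\mathbb R^n$ be predictable, and let $\varepsilon_j$ be martingale differences with conditional variance at most $\sigma^2$. Put $M_j=\sum_{k\le j}x_k\varepsilon_k$ and $\Psi_j=\eta I+\sum_{k\le j}x_kx_k'$, where $\eta>0$. Then*
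$$
\mathbb E[M_j'\Psi_j^{-1}M_j]\le\sigma^2n\log\Big(1+\eta^{-1}\sum_{k\le j}\mathbb E\|x_k\|^2\Big).
$$

*Proof.* The matrix $\Psi_j$ is predictable and $\Psi_j\succeq\Psi_{j-1}$. The conditional mean of the $j$th increment of the quadratic form is therefore at most
$$
\sigma^2x_j'\Psi_j^{-1}x_j=\sigma^2\Big(1-\frac{\det\Psi_{j-1}}{\det\Psi_j}\Big)\le\sigma^2\log\frac{\det\Psi_j}{\det\Psi_{j-1}}.
$$
Sum these bounds, bound each eigenvalue of $\Psi_j$ by $\eta+\sum_k\|x_k\|^2$, and apply Jensen's inequality. ∎

### A.2 Proof of Proposition 1

Let $\bar e=p^{-1}\sum_{j=1}^pe_{t-j}$. The residual equals
$$
e_t-\big(\bar e-\mathbb E[\bar e\mid X_{t-p},\dots,X_t]\big).
$$
By Assumption 1 and Remark 2, the two terms are uncorrelated and $\operatorname{Var}(\bar e)=\Sigma/p$. Thus $\Sigma\preceq\Omega_p\preceq(1+1/p)\Sigma$. Since $u'\Sigma v_\theta=0$, Lemma 1 gives the bound.

For equality, take $f=0$, $a=0$ and independent normal errors, including a presample draw, with $V_t$ and $U_t$ of unit variance. Let $X_t=V_{t-1}-U_{t-1}$. The residual of the differenced $(V_t+U_t)/\sqrt2$ has variance two, that of the differenced $(V_t-U_t)/\sqrt2$ has variance one, and they are uncorrelated. Hence $\rho(\Omega_1,\theta)=(2-1)/(2+1)$. ∎

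### A.3 Proof of Proposition 2

**Step 1: Part (a).** Let $C_t=\operatorname{Var}(a\mid H_t)$ and $\nu_t=O_t-\mu_t$. Then $\nu_t=e_t+a-\mathbb E[a\mid H_t]$. Assumption 1 gives $S_t=\Sigma_t+C_t$ and $\operatorname{Cov}(a,\nu_t\mid H_t)=C_t$. Because $C_tS_t^{-1}\nu_t$ is $H_{t+1}$-measurable, the law of total variance gives
$$
\mathbb E[C_{t+1}\mid H_t]\preceq\operatorname{Var}(a-C_tS_t^{-1}\nu_t\mid H_t)=C_t-C_tS_t^{-1}C_t.
$$
By (A.1), this is (3.1).

**Step 2: Part (b).** When the $S_t$ are nonrandom, any solution of (2.2) and (3.1) may be replaced by its expectation, because
$$
\mathbb E[\Sigma_tS_t^{-1}\Sigma_t]\succeq(\mathbb E\Sigma_t)S_t^{-1}(\mathbb E\Sigma_t).
$$
So $\Theta(P)$ depends only on $S_1,\dots,S_T$, and nonrandom $\Sigma_t$ suffice.

Take independent $\nu_t\sim N(0,S_t)$ and $w_t\sim N(0,I)$. Define $P$ by
$$
O_t=\nu_t,\qquad X_t=\big(\nu_j\mathbf 1\{j<t\},\ w_j\mathbf 1\{j<t\}\big)_{j<T}.
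$$
This law does not depend on $\theta$. Given $\theta\in\Theta(P)$, apply Lemma 2 to its matrices $\Sigma_t$. The vector $\hat a_t$ is a linear function of $X_t$, with coefficients that do not depend on $t$. Set $f(X_t)=-\hat a_t$. Then (2.1) holds, and Lemma 2 and (2.2) give the stated assumptions.

**Step 3: Part (c).** Put $k_t=(t+\lambda)/(t-1+\lambda)$. This sequence decreases, exceeds one, and satisfies $k_{t+1}=2-1/k_t$. Change basis so that $\Sigma_*=I$. For constant $\Sigma$, the first line of (3.1) says that each eigenvalue $\sigma$ lies in $(0,k_T]$. The second says that
$$
0\le2\sigma-\frac{\sigma^2}{k_t}-k_{t+1}=\frac{(\sigma-1)(2k_t-1-\sigma)}{k_t}. \tag{A.2}
$$
Since $\sigma\le k_t<2k_t-1$, this means $\sigma\ge1$. Thus (3.1) is equivalent to $\Sigma_*\preceq\Sigma\preceq k_T\Sigma_*$. In the original basis, the first equation of (2.2) only defines $\pi$, and the second is $u'\Sigma v_\theta=0$. Apply Lemma 1 with $S=k_T\Sigma_*$ and $b=k_T$. ∎

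### A.4 Proof of Proposition 3

Fix $\theta\in\Theta(P)$ with its $\pi$ and $\Sigma_t(\cdot)$. Let $C_t=S_t-\Sigma_t$ and $C_{T+1}=0$. We approximate $P^N$ by a mixture of laws $Q^N$, where each $Q$ is generated by a member of $\mathcal Q(P)$ with effect $\theta$.

**Step 1: Finite laws with exact moments.** Let $K$ be a probability law and $\varphi$ an integrable vector function, centred so that $\int\varphi\,dK=0$. Let $\mathcal L$ be the linear span of the support of the law of $\varphi$. Zero is interior, relative to $\mathcal L$, to the convex hull of that support. Otherwise some nonzero $c\in\mathcal L$ would satisfy $c'\varphi\ge0$ almost surely. It would then satisfy $c'\varphi=0$ almost surely, contradicting the definition of $\mathcal L$.

Draw $x_1,x_2,\dots$ independently from $K$. Almost surely, the convex hull of some finite initial segment of the $\varphi(x_j)$ contains a ball in $\mathcal L$ around zero, of some radius $\varepsilon>0$.

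Given $n$, stop at the first index $n'\ge n$ at which the convex hull contains zero. Among the probability weights on $x_1,\dots,x_{n'}$ that give $\varphi$ mean zero, choose those closest in $\ell_1$ to equal weights on the first $n$ draws. Break ties lexicographically, and call the resulting law $K^{(n)}$. This rule is a Borel function of the values $\varphi(x_j)$, so it applies measurably to conditional laws.

Let $\bar\varphi_n$ be the sample mean. For large $n$, moving a fraction $\|\bar\varphi_n\|/(\varepsilon+\|\bar\varphi_n\|)$ of the empirical law onto the initial segment can make the mean zero. The minimal distance therefore tends to zero almost surely. The empirical law has expectation $K$, so
$$
\int\varphi\,dK^{(n)}=\int\varphi\,dK,\qquad \operatorname{TV}(\mathbb EK^{(n)},K)\to0. \tag{A.3}
$$

**Step 2: A random tree.** Apply Step 1 to the law of $X_1$, with $\varphi=0$, to obtain the nodes of wave one. From a node with history $H_t$, branch as follows, always using fresh draws.

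1. Apply Step 1 to the law of $O_t$ given $H_t$, preserving the means of $O_t$, $O_tO_t'$ and $\mathbb E[C_{t+1}\mid H_t,O_t]$.
2. Split each branch equally among the eight values of $w_t\in\{-1,1\}^3$.
3. If $t<T$, apply Step 1 on each branch to the law of $X_{t+1}$ given $(H_t,O_t)$, preserving the mean of $C_{t+1}$. This gives the nodes of wave $t+1$.

Let $\Lambda$ be the law of the observed variables along a path through this finite tree. Its expectation $P_n=\mathbb E\Lambda$ is the composition of the mean kernels $\mathbb EK^{(n)}$. Couple $P_n$ and $P$ one stage at a time. This bounds $\operatorname{TV}(P_n,P)$ by a sum of $2T$ terms, each the $P$-expectation of a distance as in (A.3). By dominated convergence, $\operatorname{TV}(P_n,P)\to0$.

**Step 3: The structure.** Grow $n$ independent trees. Let $Q$ choose one uniformly and follow a path through it.

There are countably many potential nodes, indexed by the draws that lead to them, and the history at each has its law under $P$. Almost surely, therefore, the integrability conditions, (2.2) and (3.1) hold at all of them. Almost surely, distinct nodes also carry distinct control values. Indeed, one of any two nodes is not an ancestor of the other, and its control value has no atoms given all draws outside its own subtree.

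Under $Q$, the value of $X_t$ thus determines the node, and with it $t$, $H_t$ and $w_1,\dots,w_{t-1}$. By construction, the functions $\mu_t$, $S_t$ and $\mathbb E[C_{t+1}\mid H_t]$ are the same under $Q$ as under $P$. Apply Lemma 2 with $\nu_t=O_t-\mu_t$, with $\mathcal G_t=\sigma(H_t)$ for $t\le T$, and with $\mathcal G_{T+1}$ generated by the whole path. Define $f=\mu_t-\hat a_t$ at the control value of each node, and $f=0$ elsewhere.

Then (2.1) holds, and the structure belongs to $\mathcal Q(P)$ and has effect $\theta$. If $\theta\in\Theta_0(P)$, choosing $\Sigma_t$ constant also gives Assumption 2.

**Step 4: Coverage.** With probability at least $1-N^2/n$, a sample of $N$ units from $Q$ uses $N$ different trees. Given this event, and after averaging over the trees, the sample has law $P_n^N$. Hence
$$
1-\alpha\le\mathbb E\,Q^N(\theta\in CS)\le P^N(\theta\in CS)+N^2/n+N\operatorname{TV}(P_n,P).
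$$
Let $n\to\infty$. ∎

### A.5 Proofs of Propositions 4(a) and 5

**Step 1: One series with two interpretations.** Fix $\lambda>0$ and let $k_t$ be as in Appendix A.3. Put $\bar k_t=\max(k_t,e^z)$ and $C_t=\bar k_t-e^z$. The scalars $S_t=\bar k_t$ and $\Sigma_t=e^z$ satisfy (3.1). This is immediate if $C_{t+1}=0$. Otherwise $1<e^z<k_{t+1}$, and (A.2) applies.

Let $\Delta_t=C_t\nu_t/\bar k_t+G_tw_t$ be the corresponding increments of Lemma 2, regarded as fixed linear functions of $(\nu_t,w_t)$. Define
$$
o_t=\nu_t+\sum_{j<t}\frac{\nu_j}{j+\lambda},\qquad x_t=\sum_{j<t}\Big(\frac{\nu_j}{j+\lambda}-\Delta_j\Big).
$$
Let all $\nu_t$ and $w_t$ be independent centred normals, with $w_t$ of unit variance. Consider two laws.

- *High law:* $\operatorname{Var}(\nu_t)=\bar k_t$. Lemma 2 gives $o_t=x_t+a+e_t$, with $e_t\sim N(0,e^z)$.
- *Low law:* $\operatorname{Var}(\nu_t)=k_t$. Apply Lemma 2 with $S_t=k_t$ and $\Sigma_t=1$. Equality holds in (A.2), so its increments for $t<T$ are $\nu_t/(t+\lambda)$. Hence $o_t=a^0+e_t^0$, with $e_t^0\sim N(0,1)$.

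In each case the error is independent of the fixed effect and the history $(x_1,\dots,x_t,o_1,\dots,o_{t-1})$, taken jointly.

The increments of $x_t$ are independent. If $C_t>0$, the coefficient of $\nu_t$ in the increment is $(e^z-1)/k_t$, and $\nu_t$ has variance $k_t$. If $C_t=0$, the coefficient is at most one and the variance is at most $e^z$. Moreover $G_t^2\le e^z$ by (A.1). Under both laws, and for every $\lambda$, we obtain $\mathbb Ex_t^2\le2e^{2z}T$.

**Step 2: The two structures.** Take independent copies $(o_t^+,x_t^+)$ and $(o_t^-,x_t^-)$. Set $X_t=(x_t^+,x_t^-,0,\dots,0)'$ and
$$
Z_t=\frac{o_t^++e^{-z/2}o_t^-}{\sqrt2},\qquad W_t=\frac{o_t^+-e^{-z/2}o_t^-}{\sqrt2}.
$$
Under the null, give the first copy the low law and the second the high law. Both $o_t^+$ and $e^{-z/2}o_t^-$ then have error variance one, so $\rho=0$. Under the alternative, exchange the laws. The error variances become $e^z$ and $e^{-z}$, so $\rho=\tanh z$.

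For the test of $\theta=\theta_0$, let $D_t=\pi Z_t+R_t$ and $Y_t=\theta_0D_t+W_t$, with any $\pi\ne0$ and independent standard normal $R_t$. The errors of $Z_t$ and $W_t$ have equal variances, so (2.2) holds with $\theta=\theta_0+\rho/\pi$. For the test of $\pi=0$, let $D_t=W_t$, let $Y_t$ be independent standard normal noise, and take $\theta=0$. Assumptions 1–3 hold in all cases.

The data are the same function of $(\nu^\pm,w^\pm)$ under both hypotheses. If $z<\ell_T$, choose $\lambda$ so small that $e^z\le k_T$. Then the high and low laws coincide. Taking $z=\operatorname{artanh}\rho_1$ proves Proposition 5.

**Step 3: The likelihood ratio.** Under the conditions of Proposition 4, $\max_tg_t\le d_N/\sqrt N\to0$, so $z$ is bounded. The two structures have $\|\Sigma^{-1/2}B\|\le1$ and $\mathbb E\|X_t\|^2\le4e^{2z}T$. They therefore belong to $\mathcal M_N$ for large $N$.

Let $\tilde g_t=\log(\bar k_t/k_t)=(z-\log k_t)_+$. For each $N$, choose $\lambda$ so small that $\tilde g_1=0$ and $|N\sum_t\tilde g_t^2-d_N^2|\le1/N$. Revealing $(\nu^\pm,w^\pm)$ can only help a test. Under the null, the log likelihood ratio of these variables is
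$$
\frac12\sum_{i,t}\big\{(1-e^{-\tilde g_t})\chi_{it}^+-(e^{\tilde g_t}-1)\chi_{it}^-\big\},
$$
where the $\chi_{it}^\pm$ are independent $\chi_1^2$ variables. The determinant terms of the two copies cancel.

The mean is $N\sum_t(1-\cosh\tilde g_t)\to-d^2/2$, the variance tends to $d^2$, and the largest coefficient tends to zero. By Lyapunov's theorem, the limit under the null is $N(-d^2/2,d^2)$. By Le Cam's third lemma, the limit under the alternative is $N(d^2/2,d^2)$. The Neyman–Pearson lemma now bounds the limiting power by $\Phi(d-q_\alpha)$. ∎

### A.6 Proof of Proposition 4(b)

It suffices to consider an arbitrary sequence of structures in $\mathcal M_N$. Rescaling $Z$ or $W$ by a positive constant does not change $\widehat\rho$. We may therefore assume that their error vector $\epsilon_t$ has variance $\Gamma$, with unit diagonal and off-diagonal entry $\rho$. By Assumption 3, the $\epsilon_{it}$ are independent over $i$ and $t$. Note that
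$$
(NT)^{-1/2}\le s\le N^{-1/2},\qquad \max_t\omega_t\le s\sqrt N,\qquad 1\le b\le2.
$$

**Step 1: Bounds that do not involve the controls.** Let $\mathbf E$ and $\bar{\mathbf E}$ stack $\epsilon_{it}'$ and its mean over earlier waves, with the weights of Definition 2. Then $\mathbf O=\mathbf XB_2'+\mathbf E-\bar{\mathbf E}$, where $B_2$ is the coefficient matrix of $(Z,W)$. Put
$$
A=\mathbf E'\mathbf E,\qquad A^*=(\mathbf E-\bar{\mathbf E})'(\mathbf E-\bar{\mathbf E}).
$$
We claim that, for some $\delta_N=o_P(s)$,
$$
A-\delta_N\Gamma\preceq\widehat S\preceq A^*+\delta_N\Gamma. \tag{A.4}
$$

Take $c$ with $c'\Gamma c=1$, so that $\|B_2'c\|^2\le(NT)^\kappa$. We have
$$
c'\widehat Sc=\min_\beta\big\{\|\mathbf Oc-\mathbf X\beta\|^2+\eta\|\beta\|^2\big\}.
$$
The choice $\beta=B_2'c$ gives $c'\widehat Sc\le c'A^*c+1/(NT)$.

For the lower bound, let $\mathbf X_*=[\mathbf X,\ \bar{\mathbf E}\Gamma^{-1/2}]$, and let $\beta_*$ stack $\beta-B_2'c$ and $\Gamma^{1/2}c$. Then
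$$
\mathbf Oc-\mathbf X\beta=\mathbf Ec-\mathbf X_*\beta_*,\qquad \eta\|\beta\|^2\ge\tfrac\eta2\|\beta_*\|^2-\tfrac2{NT}.
$$
Minimizing over all $\beta_*$ gives
$$
c'\widehat Sc\ge c'Ac-c'\mathbf E'\mathbf X_*\big(\mathbf X_*'\mathbf X_*+\tfrac\eta2I\big)^{-1}\mathbf X_*'\mathbf Ec-\tfrac2{NT}.
$$
Uniformly in $c$, the middle term is at most the sum of the same quadratic forms in the two columns of $\mathbf E\Gamma^{-1/2}$.

Order the rows by unit and then by wave. The rows of $\mathbf X_*$ are predictable in this order, and $\mathbb E\|\mathbf X_*\|_F^2\le4(NT)^\kappa+2$. By Lemma 3, the sum of the two quadratic forms has expectation
$$
O\Big(\frac{\max_t\omega_t}N\,J\log(NT)\Big)=o(s).
$$
This proves (A.4).

**Step 2: Limits of the bounds.** If $c'\Gamma c=1$, then $c'Ac$ is a sum of independent $\chi_1^2$ variables with weights $\omega_t/N$. The vectors $\epsilon_t-(t-1)^{-1}\sum_{j<t}\epsilon_j$ are uncorrelated over $t$, hence independent, with variances $e^{\ell_t}\Gamma$. So $c'A^*c/b$ is a sum of the same kind, with weights $\omega_te^{\ell_t}/(bN)$ that add up to one.

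Whenever $\omega_t>0$ we have $\ell_t=z-g_t$, and $\max_tg_t\to0$. The ratio of the two sets of weights therefore tends to one uniformly. Lyapunov's theorem gives
$$
\frac{c'Ac-1}s\Rightarrow N(0,2),\qquad \frac{c'A^*c/b-1}s\Rightarrow N(0,2). \tag{A.5}
$$
For the same reason,
$$
z-\log b=-\log\sum_t\omega_te^{-g_t}=(1+o(1))\sum_t\omega_tg_t=(1+o(1))\,d_Ns. \tag{A.6}
$$

By (A.4) and (A.5), $\widehat S\succ0$ with probability tending to one. For $y>0$, let $c_\pm(y)=(1,\pm y)'/\sqrt{1+y^2}$ and
$$
L(y)=\frac12\log\frac{c_+(y)'\widehat Sc_+(y)}{c_-(y)'\widehat Sc_-(y)},\qquad\text{so that}\qquad\tanh L(y)=\frac{2y\widehat S_{12}}{\widehat S_{11}+y^2\widehat S_{22}}.
$$
With $\hat y=(\widehat S_{11}/\widehat S_{22})^{1/2}$, we have $\operatorname{artanh}\widehat\rho=L(\hat y)$. Also $L(\hat y)\ge L(1)$ whenever $L(1)\ge0$. The two series $c_\pm(1)'\epsilon_{it}$ are independent of each other and have variances $1\pm\rho$.

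**Step 3: Power.** Suppose that $\rho\ge\tanh z$. Apply the lower bound in (A.4) to the numerator of $L(1)$ and the upper bound to its denominator. By (A.5) and independence,
$$
L(1)\ge\operatorname{artanh}\rho-\tfrac12\log b+s\mathcal Z_N,\qquad\mathcal Z_N\Rightarrow N(0,1).
$$
By (A.6), $L(1)-\frac12\log b\ge s\{d+\mathcal Z_N+o(1)\}$. The critical value is nonnegative, so the test rejects whenever $L(1)$ exceeds it. The lower limit of its power is therefore at least $\Phi(d-q_\alpha)$.

**Step 4: Size.** Suppose that $\rho=0$, so that $\Gamma=I$. By (A.5), $A=I+O_P(s)$ and $A^*/b=I+O_P(s)$. By (A.4), the ratio of the eigenvalues of $\widehat S$ is at most $b+o_P(1)$. Consequently,
$$
1-\widehat\rho^{\,2}=\frac{4\det\widehat S}{(\operatorname{tr}\widehat S)^2}\cdot\frac{(1+\hat y^2)^2}{4\hat y^2}\ge\Big\{\frac{4b}{(1+b)^2}-o_P(1)\Big\}\frac{(1+\hat y^2)^2}{4\hat y^2}.
$$
Rejection implies $\widehat\rho\ge(b-1)/(b+1)$, and hence $1-\widehat\rho^{\,2}\le4b/(1+b)^2$. It follows that $\hat y=1+o_P(1)$ on the rejection event.

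Now apply the upper bound in (A.4) to the numerator of $L(\hat y)$ and the lower bound to its denominator. Expand the logarithms and replace $\hat y$ by one in the terms of order $s$. On the rejection event, this gives
$$
\frac{L(\hat y)-\frac12\log b}s\le\frac{c_+(1)'(A^*/b-I)c_+(1)-c_-(1)'(A-I)c_-(1)}{2s}+o_P(1).
$$
By (A.5) and independence, the right side converges in law to $N(0,1)$. The upper limit of the rejection probability is thus at most $\alpha$. Step 3 and part (a) now show that the infimum power converges to $\Phi(d-q_\alpha)$. ∎
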